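# Multiplicative bias correction in growing dimension: sharp bandwidth and sample size thresholds for Beta kernel estimators of product densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the two multivariate multiplicative bias correction (MBC) techniques of Funke and Kawka (2014) relieve the curse of dimensionality. We use product Beta kernels, a non-random bandwidth $h\to0$ and a Terrell–Scott constant $c\le1/2$. The data have $d\to\infty$ independent coordinates with a common positive $C^4$ density. Under a non-degeneracy condition on the bias, either MBC estimator can be made $L^1$-consistent if and only if $n^{1/d}/d^{1/4}\to\infty$. The uncorrected estimator has the same threshold once it is divided by its integral. Dividing an MBC estimator by its integral lowers $d^{1/4}$ to $d^{1/8}$, and no other rescaling lowers it further. We also find, with exact constants, the bandwidth below which each estimator breaks down. At a given bandwidth both corrections need exponentially more observations than the uncorrected estimator.

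*Keywords:* Asymmetric kernels, Bias correction, Curse of dimensionality, Lower bounds

## 1. Introduction

Funke and Kawka (2014) carried the non-negative MBC techniques of Terrell and Scott (1980, "TS") and Jones et al. (1995, "JLN") over to products of asymmetric kernels, building on Chen (1999) and Hirukawa (2010). The corrections improve the root mean squared error of the classical ("CL") estimator of Bouezmarni and Rombouts (2010) from $n^{-2/(4+d)}$ to $n^{-4/(8+d)}$. Igarashi and Kakizawa (2020) later revised the JLN variance. In this theory a correction inflates the variance by a constant factor. Rescaling to unit mass, which is considered in Jones et al. (1995, 1999), also changes only a constant. But $d$ is fixed throughout, so the theory does not tell how much the corrections help as the dimension grows.

The results known to us on this question concern linear estimators. Scott and Wand (1991) studied the feasibility of multivariate kernel estimates, and McDonald (2017) derived minimax bounds with explicit dependence on $d$. The closest work is Biroli and Mézard (2024). For $\log n$ proportional to $d$, they found a bandwidth below which an ordinary kernel estimator no longer concentrates around its mean. Our cutoff for the classical estimator is an analogue of their transition, and of the soft covering lemma of Wyner (1975). The MBC estimators are nonlinear and have a random total mass. We show that they fail at bandwidths where the classical estimator still concentrates.

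We treat Beta kernels and densities with independent, identically distributed, smooth and positive marginals, under Assumptions 1–3 below. For each estimator we find an exponent $\theta$ such that $L^1$-consistency is attainable exactly when $n^{1/d}/d^\theta\to\infty$. The critical sample sizes $d^{\theta d}$ are shown in Table 1.

**Table 1.** Critical sample sizes

| Estimator | As originally defined | Divided by its integral |
|---|---|---|
| CL | $d^{d/2}$ | $d^{d/4}$ |
| TS, JLN | $d^{d/4}$ | $d^{d/8}$ |

On this scale, normalization is worth as much as the whole bias correction. Applying it to the estimators of Funke and Kawka takes the square root of their critical sample size. Our lower bounds concern these particular estimators and are not minimax bounds, since a method that exploits the independence would do far better. They hold at a single density, and therefore over every class containing it.

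Section 2 defines the estimators and states the thresholds. Section 3 gives a finite sample bound and an example, and Section 4 concludes. The Appendix contains the proofs.

## 2. Nonparametric MBC estimation in growing dimension

### 2.1. Definition of the estimators

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $[0,1]^d$. Put

$$k_h(x,z)=\frac{z^{x/h}(1-z)^{(1-x)/h}}{\mathrm B(x/h+1,(1-x)/h+1)},\qquad K_h(x,z)=\prod_{j=1}^dk_h(x_j,z_j),\qquad \hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i).$$

All three estimators have the form $\hat g=\hat f_h\hat\alpha$. With $\beta=c/(1-c)$, the correction factors are

$$\hat\alpha_{CL}=1,\qquad \hat\alpha_{TS}=\Big(\frac{\hat f_h}{\hat f_{h/c}}\Big)^{\beta},\qquad \hat\alpha_{JLN}(x)=\frac1n\sum_{i=1}^n\frac{K_h(x,X_i)}{\hat f_h(X_i)}.$$

The total mass is $\hat M=\int\hat g$, and the normalized estimator is $\tilde g=\hat g/\hat M$. The population versions are $f_h=E\hat f_h$, $g=f_h\alpha$ and $M=\int g$, where

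$$\alpha_{CL}=1,\qquad\alpha_{TS}=(f_h/f_{h/c})^\beta,\qquad\alpha_{JLN}(x)=\int K_h(x,z)\frac{f(z)}{f_h(z)}\,dz.$$

We drop the label when a statement applies to each method.

### 2.2. Bias and bandwidth cutoff

**Assumption 1.** $f(x)=\prod_jp(x_j)$ for a fixed, strictly positive density $p\in C^4[0,1]$. The constant $c\in(0,1/2]$ is fixed.

**Assumption 2.** $d\to\infty$, the sequences $n=n_d$ and $h=h_d$ are non-random, and $h\to0$.

The range of $c$ includes the value $0.283$ used by Funke and Kawka. Write $w(x)=x(1-x)$ and

$$Lp=w'p'+\tfrac12wp'',\qquad L_2p=-2w'p'+(1-\tfrac{11}2w)p''+\tfrac56ww'p'''+\tfrac18w^2p''''.$$

Let $r=1$ for CL and $r=2$ for TS and JLN. Then $g(x)=\prod_j\gamma(x_j)$, where, uniformly on $[0,1]$,

$$\log(\gamma/p)=h^rb+o(h^r),\tag{2.1}$$

$$b_{CL}=\frac{Lp}p,\qquad b_{TS}=\frac1c\Big[\frac12\Big(\frac{Lp}p\Big)^2-\frac{L_2p}p\Big],\qquad b_{JLN}=-L\Big(\frac{Lp}p\Big).$$

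Expansions of this kind are known (Hirukawa, 2010; Igarashi, 2016). We rederive (2.1) because the TS constant differs from the one printed in Funke and Kawka (2014). Set $\mu=\int pb$ and $\sigma^2=\int p(b-\mu)^2$.

The cutoffs are expressed through

$$\ell=\log\big(p\sqrt{2\pi w}\big),\qquad \psi(s)=\frac{c^{(s-\beta)/2}}{\sqrt{1+c+cs}}\int pe^{-s\ell}.$$

They are

$$\kappa_{JLN}=\exp\Big(-2\int p\ell\Big),\qquad\kappa_{CL}=\frac{\kappa_{JLN}}e,\qquad\kappa_{TS}=\min_{0<s\le\beta}\psi(s)^{2/s}.$$

We say that $\hat g$ *breaks down* if $\liminf E\|\hat g-f\|_1\ge1$, so that it is no better than the zero function. We say that $\tilde g$ breaks down if $E\|\tilde g-f\|_1\to2$, the largest possible distance between densities.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $n^{2/d}h\to t\in[0,\infty]$. Then $\kappa_{TS}>\kappa_{CL}$, and for each method the following holds.*

*(a) If $t>\kappa$, then $E\|\hat g-g\|_1=o(M)$. Moreover, for $\tau\in[0,\infty)$,*

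$$E\|\hat g-f\|_1\to|e^{\mu\tau}-1|\quad\text{if }dh^r\to\tau,$$

$$E\|\tilde g-f\|_1\to4\Phi(\sigma\tau/2)-2\quad\text{if }\sqrt d\,h^r\to\tau,$$

*where $\Phi$ is the standard normal distribution function.*

*(b) If $t<\kappa$, then both $\hat g$ and $\tilde g$ break down.*

**Remark 2.2.** At bandwidth $h$, the stochastic error becomes negligible at $n=((\kappa+o(1))/h)^{d/2}$. For every $p$, JLN therefore needs $e^{d/2+o(d)}$ times as many observations as CL. The cause is the contribution of $X_i$ to its own denominator $\hat f_h(X_i)$. For TS the factor is $(\kappa_{TS}/\kappa_{CL}+o(1))^{d/2}$, although the variance factor $\lambda_d(c)$ of Funke and Kawka is bounded in $d$. Here the cause is that $\hat M$ grows exponentially when $0<t<\kappa_{TS}$.

### 2.3. Required sample sizes

**Assumption 3.** For the method considered, $\mu\ne0$ and $\sigma>0$.

**Theorem 2.3.** *Let Assumptions 1 and 3 hold and let $d\to\infty$. Put $\theta=1/(2r)$ for $\hat g$ and $\theta=1/(4r)$ for $\tilde g$.*

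*(a) The $L^1$ risk tends to zero for some bandwidth sequence satisfying Assumption 2 if and only if $n^{1/d}/d^\theta\to\infty$.*

*(b) If $n^{1/d}/d^\theta\to0$, the estimator breaks down for every such sequence.*

**Remark 2.4.** Theorem 2.3 includes the critical case $t=\kappa$, which Theorem 2.1 leaves out. It also covers every other rescaling. Indeed, $\|\tilde g-f\|_1\le2\|\hat a\hat g-f\|_1$ for any data-dependent scalar $\hat a>0$, so $\hat a\hat g$ can be consistent only if $\tilde g$ is.

## 3. Finite sample performance

### 3.1. A bound for all sample sizes and dimensions

**Theorem 3.1.** *Under Assumption 1 there are constants $C_0,C_1$, depending only on $p$ and $c$, with the following property. For all $d\ge1$ and $n\ge2$, the TS and JLN estimators with $h=C_0n^{-2/(8+d)}$ satisfy*

$$E\|\tilde g-f\|_1\le C_1\sqrt d\;n^{-4/(8+d)},\qquad E\|\hat g-f\|_1\le C_1\,d\;n^{-4/(8+d)},$$

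*the latter whenever its right-hand side is at most one.*

Under Assumption 3, neither $\sqrt d$ nor $d$ can be replaced by a factor of smaller order. This follows from Theorem 2.3(a) with $n=\lceil d^{\theta d}\rceil$.

### 3.2. Example

Let $p=1+\eta(w-1/6)$. Up to uniform errors $O(\eta^2)$,

$$b_{CL}=\eta(1-5w),\qquad b_{TS}=\eta(4-19w)/c,\qquad b_{JLN}=5\eta(1-5w).$$

Since $\int w=1/6$, Assumption 3 holds for all three methods when $\eta\ne0$ is small. So Table 1 already applies to quadratic marginals arbitrarily close to the uniform density. At $\eta=0$ and $c=0.283$ the cutoffs are $\kappa_{CL}=e/(2\pi)\approx0.43$, $\kappa_{TS}\approx0.55$ and $\kappa_{JLN}=e^2/(2\pi)\approx1.18$.

## 4. Conclusion

In the setting studied here, MBC halves the exponent of the critical sample size, and normalization halves it again. The mean of the relative bias adds up to order $dh^r$ over the coordinates and only distorts the total mass. What remains after normalization is a fluctuation of order $\sqrt d\,h^r$. Both corrections also carry an exponential cost that their asymptotic variances do not show. Dependent coordinates, kernels on unbounded supports, the range $c>1/2$ and data-driven bandwidths are not covered here.

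## 5. Appendix

The letters $C$ and $\delta$ denote positive constants that do not depend on $n,d,h$ and may change from line to line. "Whp" means with probability tending to one. We pass to subsequences freely. Put $t_d=n^{2/d}h$ and $\nu=\frac12\log(t/\kappa_{JLN})$. Note that $t>0$ implies $n^{1/d}\to\infty$, and that $t>\kappa_{CL}$ means $\nu>-1/2$.

Write $k_h(x,z)=a_h(x)e^{-\xi}$, where $a_h(x)=k_h(x,x)$ and

$$\xi=\frac1h\Big[x\log\frac xz+(1-x)\log\frac{1-x}{1-z}\Big]\ge0.$$

Thus $A(x):=K_h(x,x)=\max_zK_h(x,z)$. Let $p_h(x)=\int k_h(x,z)p(z)\,dz$, which lies between $\min p$ and $\max p$. Define

$$\ell_h=\log\frac{p_h}{\sqrt h\,a_h},\qquad N(x)=\frac{nf_h(x)}{A(x)}=t_d^{d/2}\exp\sum_j\ell_h(x_j).$$

The estimator computed from $X_2,\dots,X_n$ is denoted by $\hat f_{h,-1}$.

### 5.1. Univariate facts

**Lemma 5.1.** *(i) Uniformly in $x$ and bounded $h$, $\sqrt h\,a_h\asymp(w+h)^{-1/2}$ and $\int k_h(x,z)\,dx\le C$. As $h\to0$, $\sqrt h\,a_h\to(2\pi w)^{-1/2}$ locally uniformly in $(0,1)$.*

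*(ii) If $x\in(0,1)$ and $z\sim k_h(x,\cdot)$, then $E(z-x)^2\le Ch$ and $Ee^{\xi/2}\le C$. Also $Ee^{-s\xi}\to(1+s)^{-1/2}$ for $s>-1$.*

*(iii) Expansion (2.1) holds. In particular $\log M=dh^r(\mu+o(1))=o(d)$.*

*Proof.* The function $F(y)=\Gamma(y+1)e^yy^{-y}$ satisfies $F(y)\asymp\sqrt{1+y}$, and $F(y)\sim\sqrt{2\pi y}$ at infinity. The claims on $a_h$ follow from

$$a_h(x)=\frac{(1+1/h)F(1/h)}{F(x/h)F((1-x)/h)}.$$

With $\phi(x)=\arcsin\sqrt x$, Jensen's inequality gives $h\xi\ge-2\log\cos(\phi(x)-\phi(z))\ge(\phi(x)-\phi(z))^2$. Since $a_h\,dx\le Ch^{-1/2}d\phi$, the integral in (i) is bounded. The claims on $\xi$ follow from $Ee^{-s\xi}=a_h(x)/a_{h/(1+s)}(x)$.

Integration by parts shows that the moments $\rho_k=E(z-x)^k$ satisfy

$$(1+(k+2)h)\rho_{k+1}=h\big(kw\rho_{k-1}+(k+1)w'\rho_k\big).$$

Up to uniform errors $O(h^3)$, this gives

$$\rho_1=(h-2h^2)w',\quad\rho_2=hw+h^2(2-11w),\quad\rho_3=5h^2ww',\quad\rho_4=3h^2w^2,\quad\rho_6=0.$$

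By Taylor's formula, $p_h/p=1+hu+h^2u_2+o(h^2)$ uniformly, where $u=Lp/p\in C^2$ and $u_2=L_2p/p$. Taking logarithms gives (2.1) for CL and TS. For JLN, integrating $p/p_h$ against the kernel gives $1-hu+h^2(u^2-u_2-Lu)+o(h^2)$. Multiplying by $p_h/p$ leaves $1-h^2Lu+o(h^2)$. □

We often use densities on $(0,1)^2$ proportional to $k_h(x,z)\omega(x,z)$. The weight $\omega$ will be a product of powers, with convergent exponents, of $e^{-\xi}$ and of $p$, $p_h$, $p_{h/c}$, $\sqrt h\,a_h$, $\sqrt h\,a_{h/c}$ evaluated at $x$ or $z$. It will always satisfy $\omega\le Cw(x)^{-1/2}$ or $\omega\le Ce^{\xi/3}$. We call the $d$-fold product of such a density a *tilted law*.

By Lemma 5.1, $\omega$ is bounded in $L^{3/2}(k_h\,dx\,dz)$, while $\xi$, $\ell_h(x)$, $\ell_{h/c}(x)$ and $\ell_h(z)$ are bounded in every $L^q$, $q<\infty$. By uniform integrability, $\iint k_h\omega$ and the tilted moments of these variables converge. The limits are found by substituting $z=x$, $p_h=p$ and $\sqrt h\,a_h=(2\pi w)^{-1/2}$, and taking $\xi$ to be an independent $\chi_1^2/2$ variable. We use this rule, together with Chebyshev's inequality for sums over coordinates, without further comment.

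Three such integrals are central. The first is for TS and $0\le s\le\beta$. With $U(x,z)=K_{h/c}(x,z)/(nf_{h/c}(x))$, put

$$J(s)=\iint f(z)K_h^{1+\beta}K_{h/c}^{-\beta}\,U^s=t_d^{-sd/2}(\psi(s)+o(1))^d,\tag{5.1}$$

where the error is uniform in $s$. The other two are for JLN and $0\le s\le1$:

$$M(s)=\int g_s,\qquad g_s(x)=f_h(x)\int K_h(x,z)\frac{f(z)}{f_h(z)}N(z)^s\,dz,\tag{5.2}$$

$$\Delta=\iint\frac{f(z)K_h(x,z)^2}{A(z)}=(2^{-1/2}+o(1))^d.\tag{5.3}$$

Let $Q_s$ be the tilted law proportional to the integrand of $J(s)$ or $M(s)$, according to the method. For JLN the $x$-marginal of $Q_0$ is $g/M$, and

$$(\log M)'(s)=E_{Q_s}\log N(z),\qquad0\le(\log M)''(s)=\mathrm{Var}_{Q_s}\log N(z)\le Cd.\tag{5.4}$$

The same holds for TS with $J$ and $U$ in place of $M$ and $N$.

**Lemma 5.2.** *Let $\sigma>0$ and let $h$ be small. Then $\int\sqrt{fg/M}\le e^{-\delta dh^{2r}}$. For JLN and all $s\in[0,1]$,*

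$$\int\sqrt{fg_s/M(s)}\le e^{-\delta d(s^2+h^4)}.$$

*If $s$ is bounded away from zero, the last bound holds without $\sigma>0$.*

*Proof.* By (2.1), the univariate affinity of $p$ and $\gamma/\int\gamma$ is $1-(\sigma^2/8+o(1))h^{2r}$. This proves the first bound.

For the second, write $g_s=t_d^{sd/2}\prod_j\gamma_s(x_j)$. Here $\gamma_s(x)=\gamma(x)E_xe^{s\ell_h(z)}$, and under $E_x$ the density of $z$ is proportional to $k_h(x,z)p(z)/p_h(z)$. For fixed $x\in(0,1)$ we have $E_x|\ell_h(z)-\ell(x)|\to0$. Indeed, $\ell_h\to\ell$ near $x$, the variable $z$ leaves a neighbourhood of $x$ with probability $O(h)$, and $|\ell_h|\le C+|\log h|$. Since $\ell_h$ and $\ell$ are bounded above, it follows that, uniformly in $s$,

$$\log(\gamma_s/p)(x)=s\ell(x)+h^2b(x)+o(s+h^2).\tag{5.5}$$

Suppose that along some sequence the Hellinger distance between $\gamma_s/\int\gamma_s$ and $p$ is $o(s+h^2)$. Along a subsequence, $\log(\gamma_s/p)-\log\int\gamma_s=o(s+h^2)$ almost everywhere, and $s/(s+h^2)\to\lambda$. By (5.5), $\lambda\ell+(1-\lambda)b$ is constant. As $\ell$ is unbounded and $b$ is bounded, this forces $\lambda=0$ and then $\sigma=0$. Either hypothesis is contradicted. So the distance is at least $\delta(s+h^2)$, and taking the product over coordinates finishes the proof. □

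### 5.2. Finite sample inequalities

Part (ii) of the next lemma is the truncation argument used for importance sampling by Chatterjee and Diaconis (2018).

**Lemma 5.3.** *Let $Y_1,\dots,Y_n$ be positive and i.i.d. with mean $y$ and average $\bar Y$. Let $Y^*$ have their size-biased law.*

*(i) If $V$ is independent of the $Y_i$ and stochastically at least as large as $Y^*$, then $E(V+Y_2+\dots+Y_n)^{-1}\le1/(ny)$.*

*(ii) For $\eta>0$, $E|\bar Y/y-1|\le\sqrt\eta+2P(Y^*>\eta ny)$.*

*Proof.* For $V=Y^*$ the expectation in (i) equals $y^{-1}E[Y_1/\sum_iY_i]=1/(ny)$. The general case follows by monotonicity. For (ii), split $Y_i$ at $\eta ny$. The lower part has second moment at most $\eta ny^2$, and the upper part has mean $yP(Y^*>\eta ny)$. □

The following lemma says that the correction factors are always biased downwards. It allows lower bounds in regimes where no Taylor expansion of the estimators is valid.

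**Lemma 5.4.** *For all $n\ge2$, $d$ and $h$, we have $E\hat\alpha\le\alpha$ and $E\sqrt{\hat g}\le\sqrt g$. For JLN and $s\in[0,1]$,*

$$\big(E\sqrt{\hat g(x)}\big)^2\le f_h(x)\int K_h(x,z)\frac{f(z)}{f_h(z)}\min(1,N(z))\,dz\le g_s(x),\tag{5.6}$$

$$E\hat M\le M+\iint\frac{f(z)K_h(x,z)^2}{\max(A(z),nf_h(z))}.\tag{5.7}$$

*For TS and $s\in[0,\beta]$, $E\hat M\le M+J(s)$.*

*Proof.* By Cauchy–Schwarz, $(E\sqrt{\hat g})^2\le f_hE\hat\alpha$. It remains to bound $E\hat\alpha$ and $E\hat M$.

For JLN, condition on $X_1=z$, so that $n\hat f_h(z)=A(z)+\sum_{i\ge2}K_h(z,X_i)$. Lemma 5.3(i) with $V=A(z)$, and the trivial bound $n\hat f_h(z)\ge A(z)$, give

$$E\frac1{n\hat f_h(z)}\le\frac1{\max(A(z),nf_h(z))}.$$

This proves $E\hat\alpha\le\alpha$ and (5.6). Next,

$$E\hat M=\iint f(z)K_h(x,z)\,E\Big[\frac{K_h(x,z)+\sum_{i\ge2}K_h(x,X_i)}{A(z)+\sum_{i\ge2}K_h(z,X_i)}\Big].$$

The first term of the numerator contributes at most the integral in (5.7). For the term with index $i\ge2$, delete $X_i$ from the denominator and apply Lemma 5.3(i) with $n-1$ variables. Its expectation is at most $f_h(x)/((n-1)f_h(z))$. These terms together contribute at most $M$.

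For TS, fix $x$, and put $Y_i=K_{h/c}(x,X_i)$ and $S=\sum_{i\ge2}Y_i$. Let $z$ have density proportional to $f(z)K_{h/c}(x,z)^q$ with $q\ge1$. By the monotone likelihood ratio, $K_{h/c}(x,z)$ is stochastically at least as large as $Y^*$. Lemma 5.3(i) and Jensen's inequality give

$$E(K_{h/c}(x,z)+S)^{-s}\le(nf_{h/c}(x))^{-s},\qquad0\le s\le1.\tag{5.8}$$

As a function of $z$, $K_h$ is proportional to $K_{h/c}^{1/c}$. Hence (5.8) with $q=1/c$ and $s=1$ yields $E[\hat f_h/\hat f_{h/c}]\le f_h/f_{h/c}$. Since $\beta\le1$, we obtain $E\hat\alpha\le\alpha$.

Finally, $E\hat M=\iint f(z)K_h(x,z)E[\hat\alpha(x)\mid X_1=z]$. By subadditivity of the power $\beta$,

$$\hat\alpha(x)\le\big(\hat f_{h,-1}/\hat f_{h/c,-1}\big)^\beta+K_h^\beta K_{h/c}^{s-\beta}(K_{h/c}+S)^{-s}.$$

The first term contributes at most $M$. The second contributes at most $J(s)$, by (5.8) with $q=1+s+1/c$. □

### 5.3. Concentration and total mass

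**Lemma 5.5.** *Let $x$ be independent of the sample and have i.i.d. coordinates with density at most $C$. Suppose that $d^{-1}\log N(x)$ converges in probability to a limit in $(-1/2,\infty]$. Then $E|\hat f_h(x)/f_h(x)-1|\to0$. The same holds for $\hat f_{h,-1}$.*

*Proof.* Given $x$, take $Y_i=K_h(x,X_i)$. Then $Y^*=K_h(x,z)$ with $z\sim K_h(x,\cdot)f/f_h(x)$, and $Y^*/(nf_h(x))=e^{-\sum_j\xi_j}/N(x)$. By Lemma 5.1(ii), $E(\xi_j\mid x_j)\to1/2$ boundedly, and the second moments are bounded. Thus $d^{-1}\sum_j\xi_j\to1/2$ and $Y^*/(nf_h(x))\to0$ in probability. Now apply Lemma 5.3(ii). □

We write

$$\hat M=\frac1n\sum_i\int K_h(x,X_i)R_i(x)\,dx,\tag{5.9}$$

where $R_i=\hat\alpha$ for CL and TS, and $R_i(x)=\hat f_h(x)/\hat f_h(X_i)$ for JLN. Lower bounds on $\hat M$ come from Cramér's exponential change of measure.

**Lemma 5.6.** *Let $t>0$ and $T=T_d\to\infty$.*

*(i) For CL, $\hat M/M\to1$ in probability.*

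*(ii) For JLN with $t>\kappa_{CL}$, let $s$ minimize $\log M(s)-sT\sqrt d$ on $[0,1]$. Then whp*

$$\hat M\ge\Lambda:=M(s)e^{-2sT\sqrt d}/(8T).$$

*(iii) For TS, the bound in (ii) holds with $J$ and $[0,\beta]$ in place of $M$ and $[0,1]$, for every $t>0$.*

*(iv) For JLN with $t<\kappa_{JLN}$, $\hat M\ge\Delta/4$ whp.*

*Proof.* In (i) the summands of (5.9) are independent and at most $C^d$, while $M=e^{o(d)}$ and $n^{1/d}\to\infty$. Chebyshev's inequality applies.

For the other parts we use the following principle. Draw $(x,z)$ from a tilted law $Q$, set $X_1=z$, and draw the other observations independently from $f$. Suppose that for a non-random $\Lambda'$,

$$f(z)K_h(x,z)R_1(x)\ge2\Lambda'Q(x,z)\quad\text{whp}.\tag{5.10}$$

Then $\hat M\ge\Lambda'$ whp under the original law.

To see this, put $Y_i=\int Q(x,X_i)\,dx/f(X_i)$. By (5.9), $\hat M/(2\Lambda')\ge\bar Y-Z$, where $Z\ge0$ and $EZ$ is the failure probability in (5.10). Hölder's inequality, the bound $\int k_h\,dx\le C$ and the $L^{3/2}$ bound on $\omega$ give $EY_1^{3/2}\le C^d$. Hence $P(Y^*>\sqrt n)\le C^dn^{-1/4}\to0$. So $\bar Y\to1$ by Lemma 5.3(ii), which proves the principle.

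For (ii), take $Q=Q_s$. The limit of $d^{-1}\log N(x)$ is at least $\nu>-1/2$, because tilting by $e^{s\ell}$ increases the mean of $\ell$. Lemma 5.5 gives $\hat f_h(x)\ge f_h(x)/2$ whp. Markov's inequality gives $\hat f_h(z)/f_h(z)\le1/N(z)+T$ whp. With $N=N(z)$, it follows that whp

$$fK_hR_1\ge M(s)\,Q_s\,\frac{\min(N^{-s},N^{1-s})}{4T}.$$

By minimality and (5.4), $E_{Q_s}\log N\le T\sqrt d$ if $s>0$, and $E_{Q_s}\log N\ge T\sqrt d$ if $s<1$. Also $\log N$ is whp within $T\sqrt d$ of its mean. Therefore $N^{-s}\ge e^{-2sT\sqrt d}$ and $N^{1-s}\ge1$ whp. This is (5.10) with $\Lambda'=\Lambda$.

For (iii), Markov's inequality gives $R_1\ge(K_h/K_{h/c})^\beta(1+T/U)^{-\beta}$ whp. Thus $fK_hR_1\ge J(s)Q_s\min(U^{-s},U^{\beta-s})/(2T)$, and we conclude as in (ii).

For (iv), let $Q$ be proportional to the integrand in (5.3). Then $d^{-1}\log N(z)\to\nu<0$, so $n\hat f_h(z)\le2A(z)$ whp by Markov's inequality. Hence $R_1\ge K_h(x,z)/(2A(z))$, which gives (5.10) with $\Lambda'=\Delta/4$. □

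### 5.4. Proofs of the theorems

For $u\ge0$ let $\mathrm{ov}(u)=\int\min(u,f)$. Then

$$\|\hat g-f\|_1\ge\max\{1-\mathrm{ov}(\hat g),\,\hat M-1\},\qquad\|\tilde g-f\|_1=2-2\,\mathrm{ov}(\tilde g).$$

If $\hat M\ge\Lambda$ whp for a non-random $\Lambda$, then $E\,\mathrm{ov}(\tilde g)\le E\,\mathrm{ov}(\hat g/\Lambda)+o(1)$. By Lemma 5.4, for any $\Lambda>0$,

$$E\,\mathrm{ov}(\hat g/\Lambda)\le\Lambda^{-1/2}\int\sqrt{fg}\le\sqrt{M/\Lambda}.\tag{5.11}$$

For JLN, $g$ and $M$ may be replaced here by $g_s$ and $M(s)$.

*Proof of Theorem 2.1.* Use Jensen's inequality, $-\log c\ge1-c$ and $\log(1+y)<y$ for $y>0$. For $0\le s\le\beta$ they give

$$2\log\psi(s)>(\beta-s)(1-c)-c-cs+s\log\kappa_{JLN}=s\log\kappa_{CL}.$$

So $\psi(0)>1$, the minimum defining $\kappa_{TS}$ is attained, and $\kappa_{TS}>\kappa_{CL}$.

*(a)* We first show that

$$E\int(g-\hat g)_+=o(M).\tag{5.12}$$

For CL and TS we need only $t>\kappa_{CL}$. For JLN we need only $t\ge\kappa_{JLN}$ and $N(z)\to\infty$ in $Q_0$-probability, which is automatic if $t>\kappa_{JLN}$.

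Let $x\sim g/M$, so that $d^{-1}\log N(x)\to\nu$. For CL and TS, Lemma 5.5 at the bandwidths $h$ and $h/c$ gives $\hat g(x)/g(x)\to1$ in probability, and (5.12) follows.

For JLN put $Y_i=K_h(x,X_i)/f_h(X_i)$, which has conditional mean $\alpha(x)$. Then

$$\Big(1-\frac{\hat g}g\Big)_+\le\Big|\frac{\hat f_h}{f_h}-1\Big|+\Big|\frac{\bar Y}\alpha-1\Big|+\frac1n\sum_i\frac{Y_i}\alpha\Big(1-\frac{f_h(X_i)}{\hat f_h(X_i)}\Big)_+.\tag{5.13}$$

The mean of the first term tends to zero by Lemma 5.5. For the second, $Y^*=K_h(x,z)/f_h(z)$ with $(x,z)\sim Q_0$. We have $d^{-1}\log(Y^*/(n\alpha))\to-\frac12-\nu<0$, so Lemma 5.3(ii) applies. The mean of the third term is at most

$$E\min\Big\{1,\ \frac1{N(z)}+\Big|\frac{\hat f_{h,-1}(z)}{f_h(z)}-1\Big|\Big\},\qquad(x,z)\sim Q_0.\tag{5.14}$$

This tends to zero by Lemma 5.5, and (5.12) is proved.

If $t>\kappa$, then Lemma 5.4, (5.1) and (5.3) give $E\hat M\le M+e^{-\delta d}=M(1+o(1))$. The identity

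$$\|\hat g-g\|_1=2\int(g-\hat g)_++\hat M-M\tag{5.15}$$

now yields $E\|\hat g-g\|_1=o(M)$. Since $\|\tilde g-g/M\|_1\le2\|\hat g-g\|_1/M$, it remains to compare $g$ with $f$.

Let $\sqrt d\,h^r\to\tau$. By (2.1), $\log(g/(Mf))$ is under $f$ a sum of $d$ i.i.d. terms of size $O(h^r)$. Each has variance $(\sigma^2+o(1))h^{2r}$. Its exponential has mean one, so its mean is $-(\sigma^2/2+o(1))h^{2r}$. The sum therefore converges in law to $Z\sim\mathcal N(-\sigma^2\tau^2/2,\sigma^2\tau^2)$, and

$$\|g/M-f\|_1\to2E(1-e^Z)_+=4\Phi(\sigma\tau/2)-2.$$

If instead $dh^r\to\tau$, then $\|g/M-f\|_1\to0$ and $M\to e^{\mu\tau}$. This proves (a).

*(b) The case $t=0$.* We first show that $\hat M\ge\delta^d$ whp. Let $z=X_1$. Whp $\prod_jw(z_j)\ge\delta^d$, and we condition on such a $z$. The box

$$I=\{x\in[0,1]^d:(x_j-z_j)^2\le hw(z_j)\text{ for all }j\}$$

has volume at least $\delta^dh^{d/2}$. On $I$ we have $\xi_j\le(x_j-z_j)^2/(hw(z_j))\le1$. Hence $K_h\ge\delta^dh^{-d/2}$ and $K_{h/c}\le C^dK_h$ there. Also $A(z)\le C^dh^{-d/2}$, and eventually $n\le h^{-d/2}$.

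It follows that $E[1/R_1(x)\mid z]\le C^d$ on $I$ for each method. Let $W_1$ be the first summand in (5.9). By Cauchy–Schwarz, $1/W_1\le|I|^{-2}\int_I(K_hR_1)^{-1}$, and this has conditional mean at most $C^d$. Thus $W_1\ge\delta^d$ whp. By Markov's inequality, whp at least half of the summands obey this bound, which proves the claim.

For $0<s\le1/3$, subadditivity gives $E\hat f_h(x)^{1-s}\le n^s\int f(z)K_h(x,z)^{1-s}dz$. For any finite $t$ we obtain

$$\limsup\Big(E\int\hat f_h^{1-s}f^s\Big)^{1/d}\le t^{s/2}(1-s)^{-1/2}\int pe^{s\ell}.\tag{5.16}$$

Since $E\hat\alpha\le\alpha\le C^d$, we have $P(\hat\alpha(x)>(2C)^d)\le2^{-d}$. For $t=0$ and any fixed $\delta\le1$, therefore,

$$E\,\mathrm{ov}(\hat g/\delta^d)\le2^{-d}+C^dE\int\hat f_h^{2/3}f^{1/3}\to0.$$

Both estimators break down.

*CL with $0<t<\kappa$.* The logarithm of the right side of (5.16) vanishes at $s=0$ and has derivative $\frac12\log(t/\kappa_{CL})<0$ there. Choosing $s$ small shows that $E\,\mathrm{ov}(\hat g/\Lambda)\to0$ for every $\Lambda=e^{o(d)}$. Apply this with $\Lambda=1$ and, using Lemma 5.6(i), with $\Lambda=M/2$.

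*TS with $0<t<\kappa$.* Here $\min_{[0,\beta]}t^{-s/2}\psi(s)>1$. By (5.1) and Lemma 5.6(iii) with $T=d^{1/4}$, we have $\hat M\ge e^{\delta d}$ whp. So $\hat g$ breaks down. By (5.11) with $\Lambda=e^{\delta d}$, so does $\tilde g$.

*JLN with $0<t<\kappa/2$.* Take $\Lambda=\Delta/4\le1$, as in Lemma 5.6(iv). By (5.6) and Jensen's inequality, $E\,\mathrm{ov}(\hat g/\Lambda)\le\int f\,(g_1/(\Lambda f))^\varepsilon$ for $0<\varepsilon\le1/2$. By (5.3), (5.5) and bounded convergence, the $d$-th root of this bound tends to $(2t)^{\varepsilon/2}\int pe^{\varepsilon\ell}$. This is less than one for small $\varepsilon$, so both estimators break down.

*JLN with $\kappa/2\le t<\kappa$.* Since $\kappa_{JLN}/2>\kappa_{CL}$, Lemma 5.6(ii) applies, and we take $T=d^{1/4}$. If $s\to0$, then $d^{-1}(\log M)'(s)\to\nu<0$, contrary to minimality. So $s$ is bounded away from zero. Lemma 5.2 and (5.11) give $E\,\mathrm{ov}(\hat g/\Lambda)\le e^{o(d)-\delta d}$. Minimality also gives $M(s)\le Me^{T\sqrt d}=e^{o(d)}$, so $E\,\mathrm{ov}(\hat g)\to0$ as well. □

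*Proof of Theorem 2.3.* Put $\tau_d=dh^r$ for $\hat g$ and $\tau_d=\sqrt d\,h^r$ for $\tilde g$. In both cases

$$\tau_d=t_d^{\,r}\,(d^\theta/n^{1/d})^{2r}.$$

If $n^{1/d}/d^\theta\to\infty$, take $h=2\kappa n^{-2/d}$ and apply Theorem 2.1(a) with $\tau=0$.

For the negative statements, pass to a subsequence on which $n^{1/d}/d^\theta$ is bounded, $t_d\to t$ and $\tau_d\to\tau$. By Theorem 2.1(b) we may assume $t\ge\kappa$. Then $\tau>0$, and in part (b) $\tau=\infty$. It suffices to prove inconsistency when $\tau>0$ and breakdown when $\tau=\infty$. For JLN put $\zeta_d=E_{Q_0}\log N(z)/\sqrt d$.

*Step 1: CL, TS, and JLN with $\zeta_d\to\infty$.* Here $\hat M\ge(1-o(1))M$ whp. For CL this is Lemma 5.6(i). For the other two methods it follows from (5.12), whose conditions hold because $\kappa_{TS}>\kappa_{CL}$ and by (5.4), respectively.

For $\tilde g$, Lemma 5.2 and (5.11) give $\limsup E\,\mathrm{ov}(\tilde g)\le e^{-\delta\tau^2}$. For $\hat g$ we have $M\to e^{\mu\tau}$. If $\mu<0$, the risk is at least $1-\sqrt M$ by (5.11). If $\mu>0$, its lower limit is at least $e^{\mu\tau}-1$. These bounds prove both claims.

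*Step 2: JLN with $\tau=\infty$.* Take $s$ and $\Lambda$ from Lemma 5.6(ii), and put $y=s\sqrt d$. For any $T\to\infty$, Lemma 5.2 and (5.11) give

$$E\,\mathrm{ov}(\tilde g)\le o(1)+\sqrt{8T}\,e^{yT-\delta y^2-\delta dh^4},\qquad E\,\mathrm{ov}(\hat g)\le\sqrt{8T\Lambda}\,e^{yT-\delta y^2}.\tag{5.17}$$

If $dh^4\to\infty$, choose $T^2=o(dh^4)$. The first bound then tends to zero, so $\tilde g$ breaks down.

Now let $dh^2\to\infty$. If $\mu<0$, then $E\,\mathrm{ov}(\hat g)\le\sqrt M\to0$. If $\mu>0$, choose $T^4=o(dh^2)$. When $\Lambda\to\infty$, the estimator $\hat g$ breaks down because $\hat M\to\infty$. When $\Lambda$ is bounded and $y\ge T^2$, it breaks down by (5.17).

In the remaining case $\Lambda$ is bounded and $y<T^2$. Then $s<1$, so $(\log M)'(s)\ge0$. By (5.4),

$$\log M\le\log M(s)+Cy^2\le CT^4=o(dh^2).$$

This contradicts $\mu>0$, so the case does not occur.

*Step 3: JLN with $\tau<\infty$ and $\zeta_d$ bounded above.* Now $dh^4=O(1)$. Since $\|\tilde g-f\|_1\le2\|\hat g-f\|_1$, it suffices to show that $\tilde g$ is inconsistent. The bounds (5.17) remain valid.

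Suppose first that $\zeta_d\to-\infty$, and take $T^2=\min(\sqrt d,|\zeta_d|)$. Either $s=1$, or $T\le\zeta_d+Cy$ by minimality and (5.4). In both cases $y\ge\delta T^2$, so $\tilde g$ breaks down by (5.17).

Suppose finally that $\zeta_d$ is bounded. Let

$$S(x)=\sum_j\big(\ell_h(x_j)-E_{Q_0}\ell_h(x_j)\big),\qquad G=\{x:S(x)\le-(\zeta_d+1)\sqrt d\}.$$

Under $Q_0$, the variable $\log N(z)-\zeta_d\sqrt d-S(x)$ has mean zero and variance $o(d)$. Therefore

$$\varepsilon_d:=E_{Q_0}\big[\mathbf 1_G(x)\min(1,N(z))\big]\to0.$$

By (5.6) and Cauchy–Schwarz, $E\int_G\sqrt{f\hat g}\le\sqrt{M\varepsilon_d}$.

Since $\ell$ is not constant, Lyapunov's central limit theorem gives $\int_Gg/M\ge\delta$. By (2.1), $\int(g/M)^2/f\le e^{Cdh^4}=O(1)$. So Cauchy–Schwarz shows that $\int_Gf$ is also bounded away from zero.

Let $T\to\infty$ so slowly that $e^{3T^3}\varepsilon_d\to0$. If $y\ge T^2$, then (5.17) again gives breakdown. Otherwise convexity gives $\log M(s)\ge\log M+y\zeta_d$, so that eventually $\Lambda\ge Me^{-3T^3}$. Then

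$$E\int_G\min(\tilde g,f)\le o(1)+\sqrt{M\varepsilon_d/\Lambda}\to0.$$

Hence $E\|\tilde g-f\|_1\ge\int_Gf-o(1)$, which is bounded away from zero. □

*Proof of Theorem 3.1.* Let $h\le1$ and $nh^{d/2}\ge1$. The functions $f$, $f_h$, $\alpha$, $g$ and the number $M$ all lie between $C^{-d}$ and $C^d$. By Lemma 5.1(i),

$$\frac1n\iint K_h^2\le\frac1n\int A\le\frac{C^d}{nh^{d/2}}.\tag{5.18}$$

In particular $E\|\hat f_h-f_h\|_1\le C^d(nh^{d/2})^{-1/2}$, and likewise at bandwidth $h/c$. We claim that

$$E\|\hat g-g\|_1+E\|\tilde g-g/M\|_1\le C^d(nh^{d/2})^{-1/2}.\tag{5.19}$$

It suffices to bound the first term. For TS, we have $K_h\le C^dK_{h/c}$. So both $(\hat f_h,\hat f_{h/c})$ and $(f_h,f_{h/c})$ lie in the convex cone $\{0<u\le C^dv\}$. On this cone the partial derivatives of $u^{1+\beta}v^{-\beta}$ are bounded by $2C^{2d}$, which proves the claim.

For JLN, use (5.15). By (5.18), the excess mass in (5.7) and the mean of $1/N(z)$ in (5.14) are at most $C^d/(nh^{d/2})$. The other terms in (5.13) and (5.14) are absolute deviations of sample means. By (5.18), their mean squares satisfy the same bound. This proves (5.19).

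Now choose $C_0\ge1$ with $C_0^{1/4}\ge C$. For $h=C_0n^{-2/(8+d)}$, the right side of (5.19) is at most $n^{-4/(8+d)}$.

By (2.1) and the bounds on $p_h$, we have $|\log(\gamma/p)|\le Ch^2$ for all $h\le1$. Squared Hellinger distances are subadditive over products, so $\|g/M-f\|_1\le C\sqrt d\,h^2$. Also $|M-1|\le Cdh^2$ when $dh^2\le1$. Both bounds of the theorem follow for a sufficiently large $C_1\ge2C_0^2$. With this choice the first bound is trivial if $h>1$, and the condition attached to the second implies $dh^2\le1$. □
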